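# A one-step proof of the convergence rate of incremental mirror descent with random sweeping and proximal step

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorems of Boţ and Böhm for incremental mirror descent with random sweeping, with and without a Bregman proximal step. We subtract from the usual potential of dual averaging the component functions that the current sweep has not yet reached. The change of this corrected potential in one step is estimated in two lines, and the rate follows by telescoping. The customary estimate of how far the iterates drift during a sweep is not needed. The same inequality handles the proximal algorithm, and in both cases the constants are smaller than the original ones.

**Keywords.** incremental subgradient method; mirror descent; random sweeping; Fenchel coupling; potential function

**AMS subject classification.** 90C25, 90C15, 90C06

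## 1 Introduction

This note concerns the finite-sum problem

$$\min_{x\in C} f(x),\qquad f:=\sum_{i=1}^m f_i, \tag{1}$$

with convex, possibly nonsmooth components $f_i$ and a closed convex set $C\subseteq\mathbb R^n$. An incremental method passes from $x_k$ to $x_{k+1}$ by a *sweep* $x_k=\psi_{0,k},\psi_{1,k},\dots,\psi_{m,k}$, whose $i$th step involves only $f_i$. Boţ and Böhm [6] take these steps through a mirror map [2, 13, 14] and perform the $i$th one only with probability $p_i$. Their main result, [6, Theorem 3.3], bounds the expected best objective value after $N$ sweeps. Its companion, [6, Theorem 4.5], allows a further convex summand, treated by a Bregman proximal step. We prove both.

Deterministic sweeps were studied in [4, 12] in Euclidean geometry and in [3] for mirror descent. Later work includes variants of [6] with smoothing [5] and Euclidean last-iterate bounds [9]. The proofs in [4, 6, 12] have three stages:

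1. Estimate one step.
2. Sum over a sweep. This controls $\sum_i f_i(\psi_{i-1,k})$, where each component is evaluated at a different point.
3. Convert this sum into $f(x_k)$ by bounding the drift $\|\psi_{i-1,k}-x_k\|$ for every $i$.

In the proximal case, [6] needs a second drift estimate to get from $x_k$ to $x_{k+1}$, and it carries Bregman remainders through the proof to absorb the error. The shortest argument we can assemble from the literature replaces the first two stages by the regret bound of dual averaging (see [7, Corollary 4.11]), but it still needs the third.

Our proof has no third stage and compares only consecutive iterates. Let $y$ be the comparison point and $t_k$ the stepsize. We subtract

$$t_k\sum_{j>i}\big(f_j(\psi_{i,k})-f_j(y)\big)$$

from the usual potential. This term equals $t_k(f(x_k)-f(y))$ when a sweep begins and vanishes when it ends, so the quantity to be bounded is the boundary term of a telescoping sum. For the proximal algorithm we use the same inequality with the components already visited in place of the remaining ones.

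The uncorrected potential and its quadratic upper bound are well known [10, 11, 14]. The correction amounts to a summation by parts in the drift estimate of Nedić and Bertsekas [12, Lemma 2.1], and it is in the spirit of the perturbed Lyapunov functions of stochastic approximation [8]. We are not aware of an earlier use of it for these algorithms.

Section 2 collects the facts from convex analysis that we need. Sections 3 and 4 prove the two theorems, without using any result of [6]. Section 5 shows that our estimate for one sweep is exact. It also shows that two conventions, used in the proof of [6, Theorem 3.3] and made explicit here, cannot be dropped.

## 2 Elements of convex analysis and the Fenchel coupling

We work in Euclidean space $\mathbb R^n$. Let $H:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and $\sigma$-strongly convex with $\sigma>0$, and let $H^*(z):=\sup_x\{\langle z,x\rangle-H(x)\}$ be its conjugate. We use two textbook facts [1, Theorems 4.20 and 5.26]. First, $H^*$ is finite and differentiable on $\mathbb R^n$, and the *mirror map* $\nabla H^*$ is $\frac1\sigma$-Lipschitz continuous. Second,

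$$x=\nabla H^*(z)\iff z\in\partial H(x)\iff H(x)+H^*(z)=\langle z,x\rangle. \tag{2}$$

We write $X:=\operatorname{im}(\nabla H^*)$.

For $y\in\operatorname{dom}H$, the *Fenchel coupling* [10] is

$$\Phi_y(z):=H(y)+H^*(z)-\langle z,y\rangle .$$

It is nonnegative by the definition of $H^*$. If $x=\nabla H^*(z)$, then (2) gives

$$\Phi_y(z)=d_H(y,x,z):=H(y)-H(x)-\langle z,y-x\rangle. \tag{3}$$

When $H$ is differentiable at $x$, this is the Bregman distance $D_H(y,x):=d_H(y,x,\nabla H(x))$.

**Lemma 2.1.** *For all $y\in\operatorname{dom}H$ and $z,w\in\mathbb R^n$,*

$$\Phi_y(z+w)-\Phi_y(z)\le\langle w,\nabla H^*(z)-y\rangle+\frac{\|w\|^2}{2\sigma}.$$

*Proof.* For $s\in[0,1]$, the derivative of $s\mapsto\Phi_y(z+sw)$ is $\langle w,\nabla H^*(z+sw)-y\rangle\le\langle w,\nabla H^*(z)-y\rangle+s\|w\|^2/\sigma$. Integrate over $[0,1]$. □

## 3 The stochastic incremental mirror descent algorithm

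**Problem 3.1.** *Solve (1), where $H$ is as in Section 2, $C=\overline{\operatorname{dom}H}$, and $f_1,\dots,f_m$ are proper convex functions with $X\subseteq\operatorname{int}\big(\bigcap_i\operatorname{dom}f_i\big)$.*

Below, $f_i'(x)\in\partial f_i(x)$ denotes the subgradient chosen by the algorithm, and all choices are measurable.

**Algorithm 3.2** ([6]). *Choose $z_{0,0}\in\mathbb R^n$, $x_0=\nabla H^*(z_{0,0})$ and stepsizes $t_k>0$, and iterate*

$$(\forall k\ge0)\quad\left[\begin{array}{l}
\psi_{0,k}=x_k\\
\text{for } i=1,\dots,m\\
\qquad z_{i,k}=z_{i-1,k}-\epsilon_{i,k}\frac{t_k}{p_i}f_i'(\psi_{i-1,k})\\
\qquad \psi_{i,k}=\nabla H^*(z_{i,k})\\
\text{end}\\
x_{k+1}=\psi_{m,k},\quad z_{0,k+1}=z_{m,k}.
\end{array}\right.$$

*Each random variable $\epsilon_{i,k}\in\{0,1\}$ has mean $p_i>0$ and is independent of $\psi_{i-1,k}$.*

As in [6], no other independence is assumed. Our $z_{i,k}$ is called $y_{i,k}$ there.

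**Theorem 3.3.** *In Problem 3.1, let each $f_i$ be $L_i$-Lipschitz continuous on $X$, with $\|f_i'\|\le L_i$ there, and put*

$$K:=\sum_{i=1}^m\frac{L_i^2}{p_i}+2\sum_{i<j}L_iL_j .$$

*For all $N\ge1$ and $y\in\mathbb R^n$, the iterates of Algorithm 3.2 satisfy*

$$\mathbb E\Big(\min_{0\le k\le N-1}f(x_k)-f(y)\Big)\le\frac{d_H(y,x_0,z_{0,0})+\frac{K}{2\sigma}\sum_{k=0}^{N-1}t_k^2}{\sum_{k=0}^{N-1}t_k}. \tag{4}$$

*Proof.* The claim is trivial unless $H(y)$ and all $f_i(y)$ are finite. After subtracting constants, we may then assume that $f_i(y)=0$ for all $i$. Fix $k$, omit it from the notation, and define

$$V_i:=\Phi_y(z_i)-tR_i(\psi_i),\qquad R_i:=\sum_{j>i}f_j\qquad(0\le i\le m).$$

Then $R_{i-1}=f_i+R_i$, and $R_i$ is Lipschitz continuous on $X$ with constant $\Lambda_i:=\sum_{j>i}L_j$. With $a_i:=\epsilon_it/p_i$,

$$\begin{aligned}
V_i-V_{i-1}&=\big[\Phi_y(z_i)-\Phi_y(z_{i-1})\big]+tf_i(\psi_{i-1})+t\big[R_i(\psi_{i-1})-R_i(\psi_i)\big]\\
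&\le\Big[-a_if_i(\psi_{i-1})+\frac{a_i^2L_i^2}{2\sigma}\Big]+tf_i(\psi_{i-1})+t\Big[\Lambda_i\frac{a_iL_i}{\sigma}\Big].
\end{aligned} \tag{5}$$

For the first bracket we used Lemma 2.1 with $w=-a_if_i'(\psi_{i-1})$ and the subgradient inequality. For the second we used $\|\psi_i-\psi_{i-1}\|\le\|w\|/\sigma$.

All terms are bounded random variables, because the steps are bounded. We have $\mathbb Ea_i=t$ and $\mathbb Ea_i^2=t^2/p_i$, and $a_i$ is independent of $\psi_{i-1}$. So the two terms containing $f_i$ cancel in expectation:

$$\mathbb E(V_i-V_{i-1})\le\frac{t^2}{2\sigma}\Big(\frac{L_i^2}{p_i}+2L_i\Lambda_i\Big). \tag{6}$$

Since $V_0=\Phi_y(z_{0,k})-t_kf(x_k)$ and $V_m=\Phi_y(z_{0,k+1})$, summing over $i$ gives

$$t_k\,\mathbb Ef(x_k)\le\mathbb E\Phi_y(z_{0,k})-\mathbb E\Phi_y(z_{0,k+1})+\frac{K}{2\sigma}t_k^2. \tag{7}$$

Sum over $k<N$, bound each $f(x_k)$ below by the minimum, and use $\Phi_y\ge0$ and (3). □

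**Remark 3.4** (Constants). Put $L:=\sum_iL_i$, $p:=\min_ip_i$ and $S:=\sum_ip_i^{-2}\ge1$. Theorem 3.3 of [6] is (4) with $2(S^2+1)L^2$ in place of $K$, and the proof given there supports $2(S^{1/2}+1)L^2$. Both versions follow from ours, since

$$K\le L^2/p\le S^{1/2}L^2\le S^2L^2 .$$

**Remark 3.5** (Hypotheses). The conditions $x_0=\nabla H^*(z_{0,0})$ and $\|f_i'\|\le L_i$ are not written in the statement of [6, Theorem 3.3], but its proof uses both. The first enters when strong convexity is applied to the very first step, and the second is taken to be part of the Lipschitz assumption. That statement is false if either is omitted (Examples 5.2 and 5.3).

The second condition is automatic if $X$ is open. Indeed, for $x\in X$, $v\in\partial f_i(x)$ and small $s>0$,

$$s\|v\|^2\le f_i(x+sv)-f_i(x)\le sL_i\|v\| .$$

It can also be omitted if $X$ is relatively open, as it is for the entropy on the simplex. In that case, project each subgradient onto the subspace parallel to $\operatorname{aff}X=\operatorname{aff}(\operatorname{dom}H)$. This changes neither the points $\psi_{i,k}$ nor the subgradient inequalities on $\operatorname{dom}H$, and the last display applies to the projected vector.

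**Corollary 3.6.** *Under the assumptions of Theorem 3.3, let $x^*\in\operatorname{dom}H$ solve (1), and suppose that $K$ and $D\ge d_H(x^*,x_0,z_{0,0})$ are positive. If $t_k=\sqrt{2\sigma D/(KN)}$ for $0\le k<N$, then*

$$\mathbb E\Big(\min_{0\le k\le N-1}f(x_k)-f(x^*)\Big)\le\sqrt{\frac{2DK}{\sigma N}}.$$

*Proof.* Substitute in (4). □

The stepsizes in [6, Corollaries 3.6 and 4.6] are printed with $1/\sqrt k$. The minimization from which they are derived gives $1/\sqrt N$, as above.

**Remark 3.7** (Averages). Applying Jensen's inequality to the sum of (7) shows that (4) also holds with $f\big(\sum_{k<N}t_kx_k/\sum_{k<N}t_k\big)$ in place of the minimum.

**Remark 3.8** (Batches). Suppose instead that each $\epsilon_{i,k}$ is independent of $x_k$, with arbitrary dependence inside a sweep. This includes freshly drawn random subsets of fixed size, an extension raised in [6, Section 6]. For each outcome, the sweep is a deterministic sweep for the functions $(\epsilon_{i,k}/p_i)f_i$. Summing (5) for these functions, still with $f_i(y)=0$, gives

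$$t_k\sum_i\frac{\epsilon_{i,k}}{p_i}f_i(x_k)\le\Phi_y(z_{0,k})-\Phi_y(z_{0,k+1})+\frac{t_k^2}{2\sigma}\Big(\sum_i\frac{\epsilon_{i,k}}{p_i}L_i\Big)^2 .$$

Since $\mathbb E(\epsilon_{i,k}\epsilon_{j,k})\le p_i$, taking expectations yields (7), and hence (4), with $L^2/p$ in place of $K$.

## 4 The stochastic incremental mirror descent algorithm with Bregman proximal step

**Problem 4.1.** *With the data of Problem 3.1, minimize $f+g$ over $C$, where $g$ is proper, convex and lower semicontinuous. Assume that $H$ is continuously differentiable on $\operatorname{int}(\operatorname{dom}H)$, and that this set contains $X$ and meets $\operatorname{dom}g$.*

**Algorithm 4.2** ([6]). *Choose $x_0\in X$ and stepsizes $t_k>0$. With $\epsilon_{i,k}$ as in Algorithm 3.2, iterate*

$$(\forall k\ge0)\quad\left[\begin{array}{l}
\psi_{0,k}=x_k\\
\text{for } i=1,\dots,m\\
\qquad \psi_{i,k}=\nabla H^*\big(\nabla H(\psi_{i-1,k})-\epsilon_{i,k}\frac{t_k}{p_i}f_i'(\psi_{i-1,k})\big)\\
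\text{end}\\
x_{k+1}=\operatorname*{arg\,min}_{u\in\mathbb R^n}\{t_kg(u)+D_H(u,\psi_{m,k})\}.
\end{array}\right.$$

We first rewrite the scheme in the variables of Section 3.

**Lemma 4.3.** *The set $X$ is open and contains all iterates of Algorithm 4.2. Each $z_{i,k}:=\nabla H(\psi_{i,k})$ is a bounded random vector. These vectors obey the inner loop of Algorithm 3.2, and*

$$z_{m,k}-z_{0,k+1}\in t_k\partial g(x_{k+1}). \tag{8}$$

*Proof.* By (2), $X=\operatorname{int}(\operatorname{dom}H)$ and $\nabla H:X\to\mathbb R^n$ is the inverse of $\nabla H^*$. This identifies the two inner loops.

For $z\in\mathbb R^n$, the function $H+t_kg-\langle z,\cdot\rangle$ has the unique minimizer $x=\nabla(H+t_kg)^*(z)$, which depends continuously on $z$. As $\operatorname{dom}g$ meets $\operatorname{int}(\operatorname{dom}H)$, the sum rule [15, Theorem 23.8] gives $z\in\partial H(x)+t_k\partial g(x)$. In particular, $x\in X$ by (2). Taking $z=z_{m,k}$ proves $x_{k+1}\in X$ and (8).

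The inner steps are bounded when the subgradients are, and $z_{0,k+1}$ is a continuous function of $z_{m,k}$. Since $\partial f_i$ is bounded on compact subsets of $X$, boundedness follows by induction. □

**Theorem 4.4.** *In Problem 4.1, let each $f_i$ be $L_i$-Lipschitz continuous on $X$, and put $K':=K+2\sum_iL_i^2+L^2$, where $L=\sum_iL_i$. For all $N\ge1$ and $y\in\mathbb R^n$, the iterates of Algorithm 4.2 satisfy*

$$\mathbb E\Big(\min_{0\le k\le N-1}(f+g)(x_{k+1})-(f+g)(y)\Big)\le\frac{D_H(y,x_0)+\frac{K'}{2\sigma}\sum_{k=0}^{N-1}t_k^2}{\sum_{k=0}^{N-1}t_k}. \tag{9}$$

*Proof.* As before, we may assume that $y\in\operatorname{dom}H$ and $g(y)=f_i(y)=0$ for all $i$. Since $X$ is open, $\|f_i'\|\le L_i$ by Remark 3.5. Fix $k$, omit it, and write $x:=x_{k+1}$ and $z^+:=z_{0,k+1}$.

The only properties of $R_i$ used in (6) are that $R_{i-1}=f_i+R_i$ and that $R_i$ is $\Lambda_i$-Lipschitz continuous on $X$. Both hold for $R_i:=-\sum_{j\le i}f_j$ and $\Lambda_i:=\sum_{j\le i}L_j$. With this choice, the sum of (6) over $i$ reads

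$$\mathbb E\big(\Phi_y(z_m)+tf(\psi_m)\big)\le\mathbb E\Phi_y(z_0)+\frac{K'-L^2}{2\sigma}t^2. \tag{10}$$

For the proximal step we have

$$\begin{aligned}
tg(x)&\le\langle z_m-z^+,x-y\rangle=\Phi_y(z_m)-\Phi_y(z^+)-\Phi_x(z_m),\\
tf(x)-tf(\psi_m)&\le tL\|x-\psi_m\|\le\Phi_x(z_m)+\frac{L^2}{2\sigma}t^2.
\end{aligned}$$

The first line follows from (8), because $\Phi_y-\Phi_x$ is affine with gradient $x-y$ and $\Phi_x(z^+)=0$. The second follows from Lemma 2.1 for the nonnegative function $\Phi_x$ at $z_m$, with $w$ of length $tL$ in the direction of $x-\psi_m$. It is trivial if $x=\psi_m$.

The variable $g(x)$ is bounded above by the first line and below by an affine minorant of $g$, so it is integrable. Adding the two lines, taking expectations and using (10) gives

$$t_k\,\mathbb E(f+g)(x_{k+1})\le\mathbb E\Phi_y(z_{0,k})-\mathbb E\Phi_y(z_{0,k+1})+\frac{K'}{2\sigma}t_k^2 .$$

Sum over $k<N$ as in the proof of Theorem 3.3. □

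**Remark 4.5.** Theorem 4.5 of [6] has the same hypotheses and asserts (9) with $(2S^{1/2}+3+2m)L^2$ in place of $K'$. It follows from ours, since

$$K'\le(1/p+3)L^2\le(S^{1/2}+3)L^2 .$$

In particular, the term $2m$ is unnecessary. Corollary 3.6 and Remark 3.7 carry over, with $K'$, $f+g$ and $x_{k+1}$ replacing $K$, $f$ and $x_k$.

## 5 Examples

All three examples have $n=1$.

**Example 5.1** (The estimate for one sweep is exact). Take $H(x)=\frac\sigma2x^2$, $f_i(x)=L_ix$ and $y=0$. Then $\Phi_y(z)=z^2/(2\sigma)$ and $\psi_{i-1}-\psi_i=a_iL_i/\sigma$, so (5) and (7) are equalities. Hence the constant $K$ in (7) cannot be lowered for any choice of the $L_i$ and $p_i$.

In the next two examples $m=p_1=\sigma=L_1=1$, so the bound of [6, Theorem 3.3] is $\big(d_H(y,x_0,z_{0,0})+2\sum_kt_k^2\big)/\sum_kt_k$.

**Example 5.2** (The initial values must be compatible). Take $H(x)=\frac12x^2$, $f_1=0$, $x_0=0$, $z_{0,0}=y=1$, $N=1$ and $t_0=\frac14$. Then $d_H(y,x_0,z_{0,0})=-\frac12$. The bound is negative, whereas the objective gap is $0$.

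**Example 5.3** (The chosen subgradients must be bounded by $L_i$). Let $H(x)=\frac12x^2$ for $x\ge0$ and $H(x)=+\infty$ otherwise. The function $f_1(x)=\max\{|x-1|,\,1-32x\}$ is $1$-Lipschitz continuous on $X=[0,\infty)$, and $-32\in\partial f_1(0)$. Start from $x_0=z_{0,0}=0$ with this subgradient and with $t_k=\frac18$. Then $x_k=4-\frac{k-1}8>2$ for $1\le k\le15$. For $N=16$ and $y=1$, the best objective gap is $1$, whereas the bound is $\frac12$.

## 6 Conclusion

Both convergence theorems of [6] follow by summing the one-step inequality (5). Placing the remaining components in the potential bounds the objective at the beginning of a sweep. Placing the visited components there bounds it at the end, where the proximal step is taken. The argument uses only the independence assumed in [6], and its constants are at most $L^2/p$ and $(1/p+3)L^2$, with no further dependence on the number of components.

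## References

[1] A. Beck. *First-Order Methods in Optimization*. SIAM, Philadelphia, 2017.

[2] A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 31(3):167–175, 2003.

[3] A. Ben-Tal, T. Margalit, and A. Nemirovski. The ordered subsets mirror descent optimization method with applications to tomography. *SIAM Journal on Optimization*, 12(1):79–108, 2001.

[4] D. P. Bertsekas. Incremental gradient, subgradient, and proximal methods for convex optimization: a survey. arXiv:1507.01030.

[5] S. Bitterlich and S.-M. Grad. Stochastic incremental mirror descent algorithms with Nesterov smoothing. *Numerical Algorithms*, 95:351–382, 2024.

[6] R. I. Boţ and A. Böhm. An incremental mirror descent subgradient algorithm with random sweeping and proximal step. *Optimization*, 68(1):33–50, 2019. Statements are quoted from the version of April 26, 2018.

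[7] A. Juditsky, J. Kwon, and É. Moulines. Unifying mirror descent and dual averaging. arXiv:1910.13742, version of September 30, 2020.

[8] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Second edition, Springer, New York, 2003.

[9] Z. Liu and Z. Zhou. On the last-iterate convergence of shuffling gradient methods. arXiv:2403.07723, 2024.

[10] P. Mertikopoulos and W. H. Sandholm. Learning in games via reinforcement and regularization. *Mathematics of Operations Research*, 41(4):1297–1324, 2016.

[11] P. Mertikopoulos and Z. Zhou. Learning in games with continuous action sets and unknown payoff functions. *Mathematical Programming*, 173:465–507, 2019.

[12] A. Nedić and D. P. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. *SIAM Journal on Optimization*, 12(1):109–138, 2001.

[13] A. S. Nemirovskii and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

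[14] Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 120(1):221–259, 2009.

[15] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
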